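# Near-optimal algorithms and lower bounds for testing signed symmetric functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A *signed symmetric function* is a function $f:\{0,1\}^n\to\{0,1\}$ of the form $f(x)=g(|x\oplus a|)$. Its value depends only on the Hamming distance from $x$ to a center $a$, through a *profile* $g$. The majority profile gives the signed majorities, which Ron and Servedio showed to be testable with $\mathrm{poly}(\log n,1/\epsilon)$ queries.

We ask which other profiles are this easy when the center is unknown, and how hard the remaining ones are. For every profile, the answer is governed by its *shift length* $\ell$: roughly, the smallest even shift that visibly changes the profile.

- (Upper bound) The signed copies of $g$ can be tested adaptively with $(n/\ell^2)\cdot\mathrm{poly}(\log n,1/\epsilon)$ queries.
- (Lower bound) Every adaptive tester needs $\Omega(n/(\ell^2\log n))$ queries for constant $\epsilon$.

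The two bounds measure $\ell$ at accuracies that differ by a constant factor. They extend to families of profiles. For example, signed symmetric polynomial threshold functions of degree $d\le\sqrt n$ take $\tilde\Theta(d^2)$ queries to test. The main step shows that polylogarithmically many queries to *any* signed symmetric function with known profile suffice to measure distances to its center, up to a fixed offset and modulo an approximate period of the profile.

## 1 Introduction

### 1.1 Background and motivation

Symmetric Boolean functions are among the easiest objects in property testing. Symmetry is testable with $O(1/\epsilon)$ queries [13]. Equality to a given function up to *permuting* the variables is trivial to test for symmetric functions, and takes constantly many queries for partially symmetric ones [6], although it takes $\Omega(n)$ queries for most functions [2].

The hypercube has a second kind of symmetry, namely *negating* variables. Functions that become symmetric after negations can be recognized efficiently from their truth tables [1], but their testability appears to have been studied only for majority. Matulef, O'Donnell, Rubinfeld and Servedio [14] tested signed majorities with $O(\sqrt n)\cdot\mathrm{poly}(1/\epsilon)$ queries. Ron and Servedio [17], in the work closest to ours, reduced this to $\mathrm{poly}(\log n,1/\epsilon)$ and proved an adaptive lower bound of $\Omega(\log n)$. A similar speed-up was later found for testing monotonicity of halfspaces [9].

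These algorithms depend on the structure of halfspaces. For a general profile, the best bound we know of is the $O(n/\epsilon)$ obtained by checking every center against a random sample. This raises the following question.

> *Is majority special? Given any symmetric function, how many queries does it take to test equality to it up to negating the inputs?*

### 1.2 Our results: A characterization for every profile

A *profile* is a function $g:\{0,\dots,n\}\to\{0,1\}$, extended by zero to $\mathbb Z$. Write $g_a(x)=g(|x\oplus a|)$ and $g^t(s)=g(s+t)$. For functions on $\mathbb Z$, let $\mathrm{dist}(g,h)=\Pr[g(B)\ne h(B)]$, where $B\sim\mathrm{Bin}(n,1/2)$.

For a nonempty family $\mathcal G$ of profiles, let
$$\mathrm{SSYM}(\mathcal G)=\{g_a: g\in\mathcal G,\ a\in\{0,1\}^n\}.$$
Complementing $a$ has the same effect as reflecting $g$ to $s\mapsto g(n-s)$. We therefore always take $\mathcal G$ to be closed under reflection, so that a single profile gives a family of size at most two.

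**Definition 1 (Shift length)** *If some $g\in\mathcal G$ satisfies $\mathrm{dist}(g^2,h)>\epsilon$ for all $h\in\mathcal G$, put $\ell_\epsilon(\mathcal G)=2$. Otherwise put*
$$\ell_\epsilon(\mathcal G)=\min\Big(\{\sqrt n\}\cup\{|t|:\ t\in4\mathbb Z,\ \mathrm{dist}(g^t,g)>\epsilon\text{ for some }g\in\mathcal G\}\Big).$$

**Theorem 1** *For every $\mathcal G$ and $0<\epsilon<1$, the class $\mathrm{SSYM}(\mathcal G)$ has an adaptive $\epsilon$-tester with query complexity*
$$\left(\frac{n}{\ell_{\epsilon/20}(\mathcal G)^2}+\log|\mathcal G|\right)\cdot\mathrm{poly}(\log n,1/\epsilon).$$

**Theorem 2** *There is an absolute constant $c>0$ such that, if $\ell=\ell_{30\epsilon}(\mathcal G)\le c\epsilon\sqrt n$, then every adaptive $\epsilon$-tester for $\mathrm{SSYM}(\mathcal G)$ makes $\Omega(n/(\ell^2\log n))$ queries.*

When the hypothesis of Theorem 2 fails, $n/\ell^2=O(1/\epsilon^2)$. Thus the signed copies of a profile are testable with polylogarithmically many queries for every constant $\epsilon$ *if and only if* $\ell_\epsilon\ge\sqrt n/\mathrm{polylog}(n)$ for every constant $\epsilon$. This covers majority, and also majority with an arbitrary pattern written on its middle $n^{0.49}$ layers. Every exponent of $n$ between $0$ and $1$ occurs as well.

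**Corollary 3** *For all sufficiently small constant $\epsilon$ (depending on $m$ in part 2), the following hold, with $\tilde\Theta$ hiding factors polylogarithmic in $n$.*

1. *For $1\le d\le\sqrt n$, testing whether $f(x)=\mathbf 1[p(|x\oplus a|)\ge0]$ for some $a$ and some real polynomial $p$ of degree at most $d$ takes $\tilde\Theta(d^2)$ queries.*
2. *For fixed $m\ge3$, testing the signed copies of $g(s)=\mathbf 1[m\text{ divides }s]$ takes $\tilde\Theta(n)$ queries. The one exception is $m=4$ with $n\equiv2\pmod 4$, where $\mathrm{polylog}(n)$ queries suffice.*

Theorem 1 rests on the following counting theorem, which assumes nothing about the profile.

**Theorem 4** *Let $0<\delta\le1/20$, and let $n$ exceed a suitable fixed polynomial in $(\log n)/\delta$. There is an algorithm that makes $(1+\log|\mathcal G|)\cdot\mathrm{poly}(\log n,1/\delta)$ queries to $f$ and outputs an even integer $P\ge2$ and a function $\tau:\{0,1\}^n\to\mathbb Z_P$. Each value of $\tau$ can be computed with $\mathrm{poly}(\log n,1/\delta)$ queries to $f$.*

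*If $f\in\mathrm{SSYM}(\mathcal G)$, then with probability at least $0.95$ there are a representation $f=g_a$ with $g\in\mathcal G$ and an integer $s_0$ such that:*

1. *$g$ is $\delta$-close to a $P$-periodic function;*
2. *$\tau(x)\equiv|x\oplus a|-s_0\pmod P$ for all but an $n^{-3}$ fraction of the points $x$.*

Our bounds concern queries only, and the polylogarithmic factors are large. We do not improve the exponent of [17] for majority itself.

### 1.3 The ideas behind the algorithm

The tester of [17] follows the degree-1 Fourier coefficients through a sequence of restrictions. For a general profile these coefficients can vanish, and restrictions need not resemble the original function. We keep the idea of working through $O(\log n)$ scales, but we use the scales to do exact arithmetic.

Flipping a block of coordinates changes $|x\oplus a|$ by an unknown integer. Suppose we know these integers for enough small blocks. We can then move by known amounts along a stretch of the profile. If $g$ is far from constant on that stretch, we can compare it with its translate by a larger block, and learn that block's integer modulo some $M\ge2$. If $g$ is not close to $M$-periodic, it is far from constant on some residue class, and we can repeat the argument within that class. The modulus grows until it is an approximate period.

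Given Theorem 4, the tester need not trust $\tau$. It tests that $\tau$ is affine, and then that its coefficients are close to $\pm1$. Coefficient errors with total square well below $\ell^2$ hardly change the function, and larger errors are exposed by about $n/\ell^2$ measurements. The lower bound hides about $\ell^2$ coefficients equal to $3$.

## 2 Preliminaries

### 2.1 Basic definitions

For functions on $\{0,1\}^n$, distance is the fraction of inputs on which they differ. We say *$\epsilon$-far* for distance greater than $\epsilon$, and *$\epsilon$-close* otherwise. An *$\epsilon$-tester* accepts each member of the class, and rejects each function that is $\epsilon$-far from all members, with probability at least $2/3$.

We write $\bar x$ for the complement of $x$, and $x\oplus Z$ for $x$ with the coordinates in $Z$ flipped. Congruence modulo $0$ means equality. We assume $n\ge4$.

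### 2.2 Affine functions

A function $\{0,1\}^n\to\mathbb Z_P$ is *affine* if it has the form $c_0+\sum_iw_ix_i$. We use the following test, which is the case $s=2$, $d=1$ of [3, Theorem 1.1]; see also [7].

**Theorem 5 ([3])** *There is a non-adaptive test making $O(1)$ queries, independently of $n$ and $P$, that always accepts affine functions and rejects a function at distance $\zeta$ from the affine functions with probability at least $\zeta/2$.*

Translating the input by a random point makes each query uniformly distributed, and we always do so.

### 2.3 Tools from probability

We use the standard inequalities of Hoeffding, Paley–Zygmund, Pinsker and Efron–Stein. The binomial distribution is unimodal with atoms at most $1/\sqrt n$, so for every integer $t$,
$$d_{\rm TV}(B,B+t)\le\frac{|t|}{\sqrt n},\qquad\text{and hence}\qquad|\mathrm{dist}(g^t,h^t)-\mathrm{dist}(g,h)|\le\frac{|t|}{\sqrt n}.\tag{1}$$
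Writing $B$ as a sum of two independent binomials gives, for $m\le n/2$ and every integer $z$,
$$d_{\rm TV}\big(z+\mathrm{Bin}(n-m,1/2),\,B\big)=O\left(\frac{|z-m/2|+\sqrt m}{\sqrt n}\right).\tag{2}$$

## 3 Technical Claims

Throughout Sections 3 and 4, $C$ is a sufficiently large absolute constant and
$$\theta=\frac{\delta}{C\log n},\qquad\lambda=\lceil\theta^{-2}\rceil,\qquad K=\lambda^{12}.$$
The size assumption in Theorem 4 is $n\ge\lambda^{13}$, and we make it until Section 4.3. A probability is *negligible* if it is $e^{-\Omega(\lambda)}$. We will meet only $\mathrm{poly}(n)$ negligible events. Their total probability is below $n^{-10}$, and we assume that none occurs.

### 3.1 Sums of random blocks

Let $J$ be the largest integer with $K(2^{J+1}-1)\le n$. Partition $[n]$ into *blocks*, with $K$ blocks at each *level* $0,\dots,J$. Blocks of level $j<J$ have size $2^j$, and those of level $J$ have size between $2^J$ and $3\cdot2^J$. Let $\{1\}$ be a block of level $0$. Put $L_j=\lambda2^{j/2}$.

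Fix $a$, draw $x^0$ uniformly, and define
$$s_0=|x^0\oplus a|,\qquad t(Z)=|x^0\oplus Z\oplus a|-s_0 .$$
Thus $t(Z)=\sum_{i\in Z}t(\{i\})$, and the $t(\{i\})$ are independent uniform signs.

Given $x^0$, let $W_j=t(Z)$ for a uniformly random union $Z$ of blocks of levels at most $j$. Denote its mean and variance by $c_j$ and $v_j$, and put
$$E_j=\{s\in\mathbb Z:|s-c_j|\le\sqrt{2v_j\ln\lambda}\}.$$

**Lemma 1** *With probability at least $0.99$ over $x^0$, the following hold for all $j\le J$. Every block $b$ of level at most $j+1$ has $|t(b)|\le L_j$, and $\sqrt{v_j}=\Theta(\lambda^5L_j)$. Moreover, let $W$ be either $W_j$ or the same sum with any one block excluded. For all integers $u$ and $1\le P\le2L_j$:*

1. *For every integer $|t|\le L_j$, the event $W+t\equiv u\pmod P$ has probability $(1\pm\lambda^{-3})/P$. Conditioned on it, $W+t$ is within total variation distance $\lambda^{-3}$ of $W_j$ conditioned on $W_j\equiv u\pmod P$.*
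2. *$W$ attains every integer within distance $L_j$ of $E_j$. Conditioned on $W_j\equiv u\pmod P$, each value of $W_j$ has probability $O(P/\sqrt{v_j})$, and $W_j\notin E_j$ has probability $O(1/\lambda)$.*
3. *$d_{\rm TV}(s_0+W_J,B)=O(1/\lambda)$.*

**Proof:** The bound on $|t(b)|$ is Hoeffding's inequality. Let $n_j\in[K2^j,4K2^j]$ be the number of coordinates in levels at most $j$. The quantity $4v_j=\sum_bt(b)^2$ has mean $n_j$ and variance at most $2\sum_b|b|^2\le6n_j^2/K$. By Chebyshev's inequality, with probability at least $0.999$ we have $4v_j=(1\pm\lambda^{-3})n_j$ for all $j$.

By the Paley–Zygmund and Markov inequalities, a block of level $i$ satisfies
$$2^{i/2}/2\le|t(b)|\le7\cdot2^{i/2}\tag{3}$$
with probability at least $3/16-1/16$. So each level has at least $K/10$ such blocks, even after one is excluded.

Let $c,v$ be the mean and variance of $W$. The characteristic function of $W-c$ is $\prod_b\cos(\omega t(b)/2)$. We claim that its absolute value is $e^{-\Omega(K/\lambda^2)}$ for $1/L_j\le|\omega|\le\pi$. If $|\omega|>\pi/7$, level $0$ gives this. Otherwise take the largest $i\le j$ with $7\cdot2^{i/2}|\omega|\le\pi$. The blocks of level $i$ satisfying (3) have $\Omega(1/\lambda)\le|\omega t(b)|\le\pi$, which gives the claim.

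For $|\omega|\le1/L_j$, the product differs from $e^{-v\omega^2/2}$ by $O(\omega^4L_j^2v)e^{-v\omega^2/2}$. Fourier inversion therefore gives
$$\Pr[W=s]=\varphi_{c,v}(s)\pm O(\lambda^{-10}/\sqrt v)\quad\text{for all }s\in\mathbb Z,\tag{4}$$
where $\varphi_{c,v}$ is the normal density. By Hoeffding's inequality, the mass of $W$ beyond distance $\lambda\sqrt v$ from $c$ is negligible. A sum over a residue class thus has only $O(\lambda\sqrt v/P)$ terms that matter.

The density is $O(1/v)$-Lipschitz. Hence, for $|t|\le L_j$,
$$\sum_{s\equiv u\ (\mathrm{mod}\ P)}\big|\Pr[W+t=s]-\Pr[W=s]\big|=O(\lambda^{-4}/P).$$
Any two residue classes differ by a shift of at most $L_j$, and $W_j$ is a mixture of such shifts of $W$. This proves part 1.

Within distance $L_j$ of $E_j$, the density is $\Omega(1/(\lambda\sqrt v))$, which exceeds the error in (4). The sum of $\varphi_{c_j,v_j}$ over a residue class outside $E_j$ is $O(1/(\lambda P))$. Together with (4) and part 1, these facts prove part 2.

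Finally, flipping all blocks changes $s_0$ to $n-s_0$, so $s_0+W_J$ has mean $n/2$. Its variance is $(1\pm\lambda^{-3})n/4$. The same calculation gives (4) for $B$, with parameters $n/2$ and $n/4$. Summing the pointwise differences proves part 3. ■

### 3.2 Finding a shift modulo some integer

We next show that a hidden shift of a known, roughly balanced string can be found modulo *some* integer greater than one. A related shift-finding problem is studied in [8]. The use of entropy increments to obtain an almost invariant measure is classical in the theory of random walks [10].

**Lemma 2** *Let $1\le D\le n$, let $I$ be an interval of at least $4\lambda^3D$ integers, and let $h:I\to\{0,1\}$ take each value at least $|I|/\lambda$ times. There is a decision tree of depth at most $\lambda^4$ on integer inputs $\xi\in[-D,D]$ such that:*

- *each query asks for $h(v+\xi)$, for some $v$ with $v+[-D,D]\subseteq I$;*
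- *each leaf names a residue class modulo some $p\ge2$, which may depend on the leaf;*
- *for uniform $\xi$, the class named contains $\xi$ with probability at least $1-1/\lambda$.*

**Proof:** At a node, let $\mu$ be uniform on the inputs reaching it. If some residue class with modulus at least $2$ has mass at least $1-1/\lambda$, stop and name it. Otherwise we find a query whose two answers each have mass at least $1/(4\lambda^3)$. This bounds the depth by $4\lambda^3\ln(2D+1)\le\lambda^4$.

Let $S_k=X_1+\dots+X_k$, with the $X_i$ drawn independently from $\mu$. Since $H(S_{\lambda^2})\le\ln(2\lambda^2D+1)$, some $k<\lambda^2$ satisfies
$$\mathop{\mathrm E}_{t\sim\mu}\mathrm{KL}(S_k+t\,\|\,S_{k+1})=H(S_{k+1})-H(S_k)<\frac1{8\lambda}.$$
The set $T$ of those $t$ in the support of $\mu$ whose divergence is at most $1/8$ has mass greater than $1-1/\lambda$. Since we did not stop, the differences of elements of $T$ generate $\mathbb Z$. By Pinsker's inequality, $d_{\rm TV}(S_k,S_k+d)\le1/2$ for each $d\in T-T$.

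Remove $\lambda^2D$ points from each end of $I$ to obtain $I'$, and put $\psi(u)=\mathrm E[h(u+S_k)]$ for $u\in I'$. A step in $T-T$ changes $\psi$ by at most $1/2$. Such steps connect any two points of $I'$ without leaving $I'$. Indeed, write the difference of the two points as a sum of steps, and move toward the midpoint of $I'$ as long as steps of both signs remain. The remaining steps lead monotonically to the destination.

We removed at most $|I|/(2\lambda)$ points, so the average of $\psi$ lies in $[1/(2\lambda),1-1/(2\lambda)]$. No step can jump over this interval, so some $\psi(u)$ lies in it. The Efron–Stein inequality now gives
$$\frac1{4\lambda}\le\mathrm{Var}\,h(u+S_k)\le k\,\mathrm E\big[\mathrm{Var}_{X_k}\,h(u+S_{k-1}+X_k)\big].$$
Some value $v$ of $u+S_{k-1}$ therefore has $\mathrm{Var}_{\xi\sim\mu}\,h(v+\xi)\ge1/(4\lambda^3)$. This is the required query. ■

We also need a modulus that does not depend on the input, and tolerance to a few wrong entries of $h$.

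**Lemma 3** *Assume the hypotheses of Lemma 2 with $D=\lambda L$ for an integer $L\ge1$. From $h$ and $L$ one can construct an integer $M\ge2$, a distribution $\nu$ on $I$, and a randomized procedure making $\mathrm{poly}(\lambda)$ queries $v$, each with $v+[-L,L]\subseteq I$, such that the following holds.*

*Let $|t|\le L$ and $\nu(E)\le\lambda^{-5}$. If each query $v$ with $v+t\notin E$ is answered by $h(v+t)$, then the procedure returns $t\bmod M$, except with negligible probability. Furthermore, $M$ divides every period of $h$ that is at most $L$.*

**Proof:** Pad the tree to depth exactly $\lambda^4$. Let $\nu$ be the distribution of the position $v+\xi$ of a random one of its queries on a uniform input $\xi$. Let $p(\xi)$ be the modulus at the leaf reached by $\xi$, and set
$$\Delta=\{d:\ |d|\le2L,\ \Pr_\xi[p(\xi)\text{ divides }d]\ge1-10/\lambda\}.$$
If $\Delta=\{0\}$, put $M=2L+1$. Otherwise put $M=\gcd\Delta$. This is already the gcd of at most $1+\log(2L)$ members of $\Delta$. By a union bound some $p(\xi)$ divides all of them, so $M\ge2$.

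The procedure performs $\lambda^3$ trials. In each it draws a uniform integer $|r|\le D-L$ and simulates the tree on $\xi=t+r$. It then votes for every integer in the resulting class shifted by $-r$. At the end it picks any $t'\in[-L,L]$ that received a vote in at least a $1-4/\lambda$ fraction of the trials, and returns $t'\bmod M$.

Call a trial *clean* if the true path of $\xi$ reads no position in $E$ and ends at a class containing $\xi$. The distribution of $\xi$ is within $1/\lambda$ of uniform, so a trial is clean with probability at least $1-3/\lambda$. By Hoeffding's inequality, both of the following hold except with negligible probability.

- At least a $1-4/\lambda$ fraction of the trials are clean. In particular $t$ qualifies.
- For each $d\notin\Delta$ with $|d|\le2L$, the fraction of trials in which $p(\xi)$ divides $d$ is below $1-8/\lambda$.

If $t'$ qualifies, then at least a $1-8/\lambda$ fraction of the trials are clean and vote for $t'$. In these trials $p(\xi)$ divides $t'-t$. Hence $t'-t\in\Delta$, and $t'\equiv t\pmod M$.

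Finally, if $m\le L$ is a period of $h$, the shifts $0$ and $m$ give identical answers when $E=\emptyset$. So $M$ divides $m$. ■

## 4 An Adaptive Testing Algorithm for SSYM($\mathcal G$)

### 4.1 An overview of the counting procedure

We first prove Theorem 4, so assume $f=g_a$ until Section 4.3. Draw $x^0$, and write $f[Z]=f(x^0\oplus Z)=g(s_0+t(Z))$. With probability at least $0.98$, the conclusions of Lemma 1 hold for both $a$ and $\bar a$. After complementing $a$ and reflecting $g$ if necessary, we may assume $t(\{1\})=1$.

A *level-$j$ gauge modulo $P$* is a randomized procedure making $\mathrm{poly}(\lambda)$ queries to $f$. Given a set $A$ that lies inside one block and satisfies $|t(A)|\le L_j$, it returns $t(A)\bmod P$, except with negligible probability.

The algorithm maintains even moduli $P_0,\dots,P_{J+1}$, with $P_0\in\{0,2\}$, such that for each $j\le J$:

- $P_{j+1}$ divides $P_j$, and $0\le P_{j+1}\le2L_j$;
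- it knows $t(b)\bmod P_j$ for every block $b$ of level at most $j$;
- it has a level-$j$ gauge modulo $P_{j+1}$.

Initially all moduli equal $2$, which costs nothing because $t(A)\equiv|A|\pmod2$.

Let $Y$ be a union of blocks of levels above $j$. The *cell* $\mathcal C(j,Y,u,P)$ is the uniform distribution on the sets $Y\cup Z$, where $Z$ is a union of blocks of levels at most $j$ and $t(Z)\equiv u\pmod P$. The algorithm can sample this cell whenever $P$ divides $P_j$. The *mean* of a cell is the expectation of $f[\cdot]$ on it, and the cell is *$\alpha$-mixed* if its mean lies in $[\alpha,1-\alpha]$. Below, always $\delta/8\le\alpha\le\delta/4$.

If $g$ is far from $P_{J+1}$-periodic, there is a mixed cell at level $J$. We carry it down through the levels until it lets us improve a modulus.

### 4.2 Subroutines

#### 4.2.1 Guessing and auditing

We use the halving algorithm [12], with equivalence queries simulated by sampling [4]. A *hypothesis* consists of a profile in $\mathcal G$ together with values in $[-n,n]$ for $s_0$ and for each $t(b)$. It predicts $f[Z]$ for every union $Z$ of blocks. Let $F[Z]$ be the majority prediction of the surviving hypotheses. Computations involving only $F$ require no queries.

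To *audit* a distribution on unions of blocks, compare $f$ and $F$ on $\lambda^7$ samples. If they always agree, we may assume that their disagreement probability is at most $\lambda^{-6}$. Otherwise the audit *fails*, and we discard the hypotheses that are wrong at one point of disagreement. This removes at least half of them and keeps the true one. So at most $\log|\mathcal G|+\mathrm{poly}(\lambda)$ audits ever fail.

#### 4.2.2 Moving down one level

**Lemma 4** *Let $j\ge1$ and $P=P_j\ne0$. Given an $\alpha$-mixed cell $\mathcal C(j,Y,u,P)$, one can find an $(\alpha-3\theta)$-mixed cell of level $j-1$ and modulus $P$ with $\mathrm{poly}(\lambda)$ queries.*

**Proof:** For a union $U$ of level-$j$ blocks, let $m(U)$ be the mean of $\mathcal C(j-1,Y\cup U,u-t(U),P)$. By Lemma 1(1), adding or removing one block changes $m(U)$ by at most $\lambda^{-3}$.

When $U$ is the level-$j$ part of a sample from the given cell, $\mathrm E[m(U)]\in[\alpha,1-\alpha]$. So each of the events $m(U)\ge\alpha-\theta$ and $m(U)\le1-\alpha+\theta$ has probability at least $\theta$. Draw $\lambda^2$ such sets, and join consecutive ones by paths that change one block at a time. Some set on these paths has $m(U)\in[\alpha-\theta,1-\alpha+\theta]$. Estimate all the means along the paths to within $\theta$, and choose the cell whose estimate is nearest to $1/2$. ■

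#### 4.2.3 Improving a modulus

**Lemma 5** *Let $P=P_{j+1}\ne0$ and $Q=P_j\ne P$. Given an $\alpha$-mixed cell $\mathcal C(j,Y,u,P)$, one can reach one of the following outcomes with $\mathrm{poly}(\lambda)$ queries.*

1. *An audit fails.*
2. *$Q\ne0$, and we find an $(\alpha-3\theta)$-mixed cell of level $j$ and modulus $Q$.*
3. *We obtain a level-$j$ gauge modulo $PM$, where $M\ge2$ and $PM$ divides $Q$. It calls the old gauge once and makes $\mathrm{poly}(\lambda)$ further queries.*

**Proof:** Put $L=\lfloor2L_j/P\rfloor$ and $\mathcal C_i=\mathcal C(j,Y,u+Pi,Q)$. If $Q\ne0$, let $I$ be an interval whose size is a multiple of $Q/P$ and at least $4\lambda^4L$. If $Q=0$, let $I=\{i:u+Pi\in E_j\}$, which has size $\Theta(\sqrt{v_j\ln\lambda}/P)\ge4\lambda^4L$. By Lemma 1, the cells $\mathcal C_i$ with $i\in I$ are nonempty. Let $m_i$ be the expectation of $F$ on $\mathcal C_i$.

If some $m_i$ lies in $[\alpha-2\theta,1-\alpha+2\theta]$, audit $\mathcal C_i$. Unless the audit fails, this cell is $(\alpha-3\theta)$-mixed. Since $f$ is constant on every cell of modulus $0$, we have outcome 2.

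Otherwise let $h(i)$ be $m_i$ rounded to the nearest bit, so that $|m_i-h(i)|<\alpha-2\theta$. We perform two more audits, and assume that both pass.

First audit the given cell. It is a mixture of the cells $\mathcal C_i$ with $i\in I$, apart from a remainder of weight $O(1/\lambda)$ when $Q=0$. Its $F$-expectation is at least $\alpha-\lambda^{-6}$, so the cells with $h(i)=1$ have total weight at least $\theta$. The same holds for $h(i)=0$. If $Q\ne0$, the $Q/P$ distinct cells have nearly equal weights by Lemma 1(1). If $Q=0$, each has weight $O(\sqrt{\ln\lambda}/|I|)$ by Lemma 1(2). In both cases $h$ takes each value on an $\Omega(\theta/\sqrt{\ln\lambda})\ge1/\lambda$ fraction of $I$.

Apply Lemma 3 to obtain $M$ and $\nu$. If $Q\ne0$, then $h$ has period $Q/P\le L$, so $PM$ divides $Q$. This divisibility is trivial when $Q=0$.

Next audit the distribution that draws $i\sim\nu$ and then samples $\mathcal C_i$. Let $E$ be the set of $i\in I$ for which the true mean of $\mathcal C_i$ differs from $h(i)$ by more than $1/3$. On each such cell, $f$ and $F$ disagree with probability at least $1/4$. Hence $\nu(E)\le4\lambda^{-6}\le\lambda^{-5}$.

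We can now describe the gauge. Let $A$ lie in the block $b$, with $|t(A)|\le L_j$. Put $z=-t(A)$ if $b\subseteq Y$, and $z=t(A)$ otherwise. The old gauge gives an integer $\rho\equiv z\pmod P$ with $|\rho|\le L_j$. Thus $z=\rho+Pt$ for an unknown integer $|t|\le L$.

Run the procedure of Lemma 3. To answer its query $v$, draw a uniform union $Z$ of blocks of levels at most $j$, excluding $b$, subject to
$$t(Z)\equiv u+Pv-\rho\pmod Q.$$
Such unions exist by Lemma 1. Query
$$f[(Y\cup Z)\mathbin\triangle A]=g\big(s_0+t(Y)+t(Z)+z\big).$$
Here $t(Z)+z\equiv u+P(v+t)\pmod Q$. The expected answer equals the mean of $\mathcal C_{v+t}$ if $Q=0$, and is within $\lambda^{-3}$ of that mean otherwise, by Lemma 1(1). So when $v+t\notin E$, the majority of $\lambda$ such answers is $h(v+t)$, except with negligible probability. We learn $t\bmod M$, and hence $t(A)\bmod PM$. ■

The new gauge uses only $f$ and stored data. It remains valid if $F$ later changes.

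#### 4.2.4 Learning the single coordinates

**Lemma 6** *Given an $\alpha$-mixed cell $\mathcal C(0,Y,u,2)$, one can determine $t(b)$ for every level-$0$ block with $\mathrm{poly}(\lambda)$ queries.*

**Proof:** Let $N$ be the set of level-$0$ coordinates $i$ with $t(\{i\})=-1$, so that $1\notin N$. On the cell, $f[Y\cup Z]$ depends only on $|Z\triangle N|$. By symmetry, the probability that flipping $\{1,i\}$ changes $f$ is the same for every level-$0$ coordinate $i\ne1$.

Two independent samples from the cell have different values with probability at least $\alpha$, and they differ by a uniformly random combination of these $K-1$ flips. Performing the flips one at a time shows that the common probability is at least $\alpha/K$. Sampling therefore finds, for each $i$, a set $Z$ at which the flip changes $f$. For this $Z$, the coordinates $1$ and $i$ are both inside or both outside $Z\triangle N$. This determines whether $i\in N$. ■

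#### 4.2.5 Counting modulo a period

> **Algorithm 1: Calibration**
>
> Draw $x^0$, set all moduli to $2$, and repeat the following *pass*. A failed audit ends the pass.
>
> 1. If $P_{J+1}=0$, stop with $P=2n$.
> 2. For $\lambda^2$ uniform unions $Z$ of blocks, estimate the mean of $\mathcal C(J,\emptyset,t(Z),P_{J+1})$ to within $\theta$. If no estimate lies in $[\delta/3,1-\delta/3]$, stop with $P=P_{J+1}$. Otherwise make such a cell the *current cell*.
> 3. For $j=J,J-1,\dots,0$:
>    - (a) If $P_j\ne P_{j+1}$, apply Lemma 5. In outcome 2, make the new cell current. In outcome 3, install the new gauge and multiply $P_{j+1}$ by $M$, replacing it by $0$ if it exceeds $2L_j$. Then measure the blocks of level $j+1$, if any, and end the pass.
>    - (b) If $j\ge1$, replace the current cell using Lemma 4. If $j=0$, apply Lemma 6, set $P_0=0$, and end the pass.

**Proof of Theorem 4:** A residue modulo an integer exceeding $2L_j$ determines $t(A)$ exactly. Such a modulus can arise in Step 3(a) only if $P_j=0$, since it divides $P_j$. Hence the invariants of Section 4.1 are preserved. Whenever Step 3(b) is reached, the current cell has modulus $P_j\ne0$, as Lemmas 4 and 6 require. The current cell starts out $(\delta/4)$-mixed, and this parameter drops by at most $6\theta\log n\le\delta/8$ during a pass.

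Every pass but the last either fails an audit or improves a modulus. Each modulus improves at most $\log n$ times. There are therefore at most $\log|\mathcal G|+\mathrm{poly}(\lambda)$ passes, each costing $\mathrm{poly}(\lambda)$ queries. Each gauge is a chain of at most $\log n$ stages, so it also costs $\mathrm{poly}(\lambda)$.

If we stop in Step 1, conclusion 1 is trivial. If we stop in Step 2, the $(\delta/2)$-mixed cells have total weight at most $\delta/2$, except with negligible probability. Taking the majority value on each residue class then gives a $P$-periodic function with error at most $3\delta/4$ under $s_0+W_J$. By Lemma 1(3), its distance from $g$ is at most $\delta$.

For a point $x$ and a block $b$, put $A_b=\{i\in b:x_i\ne x_i^0\}$. Define $\tau(x)$ by applying the level-$J$ gauge to each $A_b$ and adding the answers modulo $P$, with the coins drawn once and then fixed. For uniform $x$, the variable $t(A_b)$ has mean $t(b)/2$, so Hoeffding's inequality gives $|t(A_b)|\le L_J$ except with negligible probability. Since $\sum_bt(A_b)=|x\oplus a|-s_0$, Markov's inequality over the coins gives conclusion 2 with probability at least $0.99$.

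For arbitrary $f$, an instruction may be impossible to carry out, or the query budget may run out. In that case calibration outputs $P=2$ and $\tau=0$, and an evaluation of $\tau$ returns $0$. ■

### 4.3 The tester

Put $\delta=\epsilon/20$ and $\ell=\min\{\ell_\delta(\mathcal G),\delta\sqrt n\}\ge\delta\,\ell_\delta(\mathcal G)$. If $\ell<\lambda^7$, draw $O(n/\epsilon)$ random points and accept if some member of the class agrees with $f$ on all of them. The class has at most $2^{2n+1}$ members, so this is a tester, and it meets the bound of Theorem 1. From now on $\ell\ge\lambda^7$, and so $n\ge\lambda^{14}$.

**Claim 7** *Let $g\in\mathcal G$.*

1. *If $g$ is $\delta$-close to a $P$-periodic function and $P\le\ell/4$, then $g$ is $3\delta$-close to a $\gcd(P,4)$-periodic function.*
2. *If $\mathrm{dist}(g,\tilde g)\le3\delta$, then for each even $e$ with $|e|\le\ell/2$, the function $\tilde g^e$ is $7\delta$-close to a member of $\mathcal G$ that depends only on $g$ and $e\bmod4$.*

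**Proof:** For part 1, let $\tilde g$ be the periodic function. For $0\le i<P$, Definition 1 and (1) give
$$\mathrm{dist}(g,\tilde g^{4i})\le\mathrm{dist}(g,g^{4i})+\mathrm{dist}(g^{4i},\tilde g^{4i})\le3\delta.$$
For uniform $i$, the distribution of $\tilde g(s+4i)$ depends only on $s\bmod\gcd(P,4)$. The best fixed bit on each such class predicts $g$ at least as well as this random bit does.

For part 2, (1) gives $\mathrm{dist}(\tilde g^e,g^e)\le4\delta$. If $4$ divides $e$, then $g^e$ is $\delta$-close to $g$. Otherwise $\mathrm{dist}(g^e,g^2)\le\mathrm{dist}(g^{e-2},g)+2/\sqrt n\le2\delta$, and $g^2$ is $\delta$-close to a member of $\mathcal G$. ■

Let $k$ be the largest power of two not exceeding $\ell^2/\lambda^4$, and put $\zeta=\delta k/(100n)$. The *increment* of $\tau$ at $(x,Z)$ is the representative of $\tau(x\oplus Z)-\tau(x)$ in $(-P/2,P/2]$. It is *legal* if it has the parity of $|Z|$ and absolute value at most $\min\{|Z|,\lambda\sqrt{|Z|}\}$.

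> **Algorithm 2: Tester for SSYM($\mathcal G$)**
>
> 1. Run Algorithm 1 to obtain $P$ and $\tau$. If $P\le\ell/4$ (the *small case*), replace $P$ by $\gcd(P,4)\in\{2,4\}$ and reduce $\tau$ accordingly.
> 2. Run the test of Theorem 5 on $\tau$ a total of $\lceil10/\zeta\rceil$ times. Reject if any run rejects.
> 3. In the small case:
>    - (a) Reject unless $\tau(x)-\tau(x')\equiv|x|-|x'|\pmod2$ for each of $20$ uniform pairs $x,x'$.
>    - (b) Draw a uniform $x^*$. Call $c\in\mathbb Z_P$ an *offset* if $\tau(x^*)+\tau(\overline{x^*})+2c\equiv n\pmod P$.
> 4. Otherwise:
>    - (a) For each $m\in\{1,2,4,\dots,k\}$ and each of the sizes $m$ and $m+1$, draw $\lceil1000n/k\rceil$ uniform pairs $(x,Z)$ with $Z$ of that size. Reject if any increment is illegal.
>    - (b) Walk from a uniform $x^*$ to $\overline{x^*}$ by flipping $\lceil n/k\rceil$ fixed disjoint sets of size at most $k$. Let $D$ be the sum of the increments. Reject if $n-D$ is odd. The only *offset* is $c=(n-D)/2-\tau(x^*)$.
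> 5. For each $g\in\mathcal G$ that is $3\delta$-close to a $P$-periodic function, fix one such function $\tilde g$. Using a common sample, estimate the distance from $f$ to $\tilde g(\tau(\cdot)+c)$ for every such $g$ and every offset $c$, to within $\delta$ and with overall confidence $0.99$. Accept if and only if some estimate is at most $5\delta$.

The algorithm evaluates $\tau$ at
$$O\left(\frac nk\Big(\frac1\delta+\log n\Big)+\frac{1+\log|\mathcal G|}{\delta^2}\right)=O(n^2)$$
points, each uniformly distributed. Since $k=\Theta(\ell^2/\lambda^4)$, its query complexity is as stated in Theorem 1. The next two lemmas finish the proof of that theorem.

**Lemma 8 (Completeness)** *Algorithm 2 accepts every $f\in\mathrm{SSYM}(\mathcal G)$ with probability at least $2/3$.*

**Proof:** Assume the conclusions of Theorem 4. With probability $1-O(1/n)$, every evaluation of $\tau$ returns $|x\oplus a|-s_0$ modulo $P$. Then Steps 2 and 3(a) pass, and $s_0$ is an offset in Step 3(b).

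In Step 4, each true change in $|x\oplus a|$ is a sum of $|Z|$ independent signs. Except with negligible probability it is legal. It is then smaller than $P/2$ in absolute value, and so equals the increment. Thus Step 4(a) passes, $D=n-2|x^*\oplus a|$, and the offset is again $s_0$.

By Theorem 4 and Claim 7(1), Step 5 considers the profile $g$. With the offset $s_0$, the distance being estimated is at most $3\delta+n^{-3}$, so the estimate is at most $5\delta$. The failure probabilities sum to less than $1/3$. ■

**Lemma 9 (Soundness)** *Algorithm 2 rejects every $f$ that is $\epsilon$-far from $\mathrm{SSYM}(\mathcal G)$ with probability at least $2/3$.*

**Proof:** Fix any outcome of Step 1. We may assume that $\tau$ is $\zeta$-close to an affine function $\tau^*(x)=c_0+\sum_iw_ix_i$, since otherwise Step 2 rejects with probability at least $0.99$. Represent each $w_i$ by an integer in $(-P/2,P/2]$.

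We show that either Step 3(a) or 4(a) rejects with probability at least $0.99$, or else the following holds with probability at least $0.98$:
$$\text{for all }\tilde g\text{ and }c\text{ in Step 5, the function }\tilde g(\tau^*(\cdot)+c)\text{ is }9\delta\text{-close to }\mathrm{SSYM}(\mathcal G).\tag{5}$$
This suffices. Given (5) and accurate estimates, acceptance would put $f$ within distance $6\delta+\zeta+9\delta<\epsilon$ of the class.

*The small case.* If some $w_i$ is even, each pair in Step 3(a) rejects with probability at least $1/2-2\zeta$. Otherwise every $w_i\equiv\pm1\pmod P$. With probability at least $1-2\zeta$, the functions $\tau$ and $\tau^*$ agree at $x^*$ and $\overline{x^*}$. Each offset then satisfies $\tau^*(x)+c\equiv|x\oplus a|+e$ for some $a$ and some $e$ with $2e\equiv0\pmod P$. If $P=4$, then $e\in\{0,2\}$. If $P=2$, we can make $e=0$ by flipping a bit of $a$. Claim 7(2) gives (5).

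*The remaining case: the coefficients.* Now $P>\ell/4$. Let $q_m$ be the probability that $\tau^*$ has an illegal increment at a uniform pair $(x,Z)$ with $|Z|=m$. Each trial of that size rejects with probability at least $q_m-2\zeta$. So we may assume $q_m\le k/(100n)$ for every size tested. Also $q_0=0$.

Put $R_0=1$, and $R_m=3\lambda\sqrt m$ for $m\in\{1,2,4,\dots,k\}$. All these numbers are below $P/2$. Call a coordinate $i$ *$m$-bad* if $w_i$ is even or $|w_i|>R_m$. Legal increments for sizes $m$ and $m+1$ differ by an odd number of absolute value at most $R_m$. Hence adding an $m$-bad coordinate to a set of size $m$ turns a legal increment of $\tau^*$ into an illegal one.

We claim that fewer than $k/(m+1)$ coordinates are $m$-bad. Otherwise choose a set $S$ of $\lceil k/(m+1)\rceil$ of them, and let $(x,Z)$ be uniform with $|Z|=m+1$. Condition on a given $i\in S$ belonging to $Z$. Since $|S|(m+1)\le3k\le3n/\lambda^4$ and $q_m\le1/100$, with probability at least $1/2$ the set $Z\setminus\{i\}$ misses $S$ and has a legal increment. These events are disjoint for different $i$. Thus
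$$q_{m+1}\ge\frac{|S|(m+1)}{2n}\ge\frac k{2n},$$
a contradiction.

Taking $m=k$, every $w_i$ is odd and at most $R_k$ in absolute value. Taking $m=0$, fewer than $k$ coefficients differ from $\pm1$. Grouping these by magnitude gives
$$\sum_{i:|w_i|>1}w_i^2\le R_1^2k+\sum_{m=1,2,4,\dots,k/2}R_{2m}^2\frac{k}{m+1}\le\lambda^3k\le\frac{\ell^2}\lambda.\tag{6}$$

*The offset.* Define the integer-valued function $\Lambda(x)=n/2+\sum_iw_i(x_i-1/2)$. With probability at least $0.99$, $\tau$ and $\tau^*$ agree along the whole walk in Step 4(b). In each step, $\Lambda$ changes by a randomly signed sum whose squared coefficients total at most $k+\ell^2/\lambda\le2\ell^2/\lambda$. Except with negligible probability, this change is below $\ell/8<P/2$ in absolute value, and so equals the increment. Hence $D=n-2\Lambda(x^*)$, and $\tau^*+c\equiv\Lambda\pmod P$ everywhere.

*Rounding.* Choose $\sigma_i\in\{-1,1\}$ with $\sigma_i\equiv w_i\pmod4$, and put $a_i=(1-\sigma_i)/2$. Then
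$$e(x):=\Lambda(x)-|x\oplus a|=\sum_i(w_i-\sigma_i)(x_i-1/2)$$
is even, and its residue modulo $4$ is constant. By (6), $\mathrm E[e^2]\le\ell^2/\lambda$, so $\Pr[|e|>\ell/2]\le\delta$.

The function $e$ depends on fewer than $k$ coordinates. By (2), after conditioning on these coordinates, the distribution of $|x\oplus a|$ is on average within $O(\sqrt{k/n})\le\delta$ of $B$. Claim 7(2) therefore supplies a single $h\in\mathcal G$ with $\mathrm{dist}(\tilde g\circ\Lambda,h_a)\le7\delta+2\delta$. Since $\tilde g$ is $P$-periodic, this is (5). ■

## 5 A lower bound for adaptive testing of SSYM($\mathcal G$)

We prove Theorem 2 by the communication method of Blais, Brody and Matulef [5]. The work lies in showing that the no-instances are far from the class, whatever the profile.

### 5.1 The construction

Fix $g\in\mathcal G$. For $w\in\{-1,1,3\}^n$, define
$$\Lambda_w(x)=n/2+\sum_iw_i(x_i-1/2),\qquad f_w(x)=g(\Lambda_w(x)).$$
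Call coordinate $i$ *heavy* if $w_i=3$. If no coordinate is heavy, then $f_w\in\mathrm{SSYM}(\mathcal G)$. In the next two lemmas, $c$ is a sufficiently small absolute constant.

**Lemma 10** *Suppose that $t\in4\mathbb Z$, $|t|\le2c\epsilon\sqrt n$ and $\mathrm{dist}(g^t,g)>10\epsilon$. If exactly $t^2$ coordinates are heavy, then $f_w$ is $\epsilon$-far from every signed symmetric function.*

**Lemma 11** *Suppose that $2\le c\epsilon\sqrt n$, that $g^2$ is $30\epsilon$-far from every member of $\mathcal G$, and that $\mathrm{dist}(g^4,g)\le10\epsilon$. If exactly one coordinate is heavy, then $f_w$ is $\epsilon$-far from $\mathrm{SSYM}(\mathcal G)$.*

**Proof of Theorem 2:** If the first case of Definition 1 applies, then either Lemma 11 or Lemma 10 with $t=4$ applies to some $g\in\mathcal G$. In the second case Lemma 10 applies with $|t|=\ell$. So there are $g\in\mathcal G$ and $1\le k\le4\ell^2$ such that exactly $k$ heavy coordinates make $f_w$ $\epsilon$-far from the class.

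Let $N=\lfloor n/k\rfloor$. In unique disjointness, Alice and Bob hold $\alpha,\beta\in\{0,1\}^N$ with at most one common $1$, and must decide whether they have one. This needs $\Omega(N)$ bits of randomized communication [11, 16]. The players repeat each entry $k$ times, pad with zeros to length $n$, and define $w_i=-1+2\alpha_i+2\beta_i$. There are $k$ heavy coordinates if their inputs intersect, and none otherwise.

They simulate the tester on $f_w$ with shared randomness. Each query costs $O(\log n)$ bits, since they need only exchange their contributions to $\Lambda_w(x)$. Hence the tester makes $\Omega(N/\log n)$ queries. ■

### 5.2 Proofs of Lemmas 10 and 11

Both proofs use the following observation. If $\Pi$ is a permutation of the cube and $h_b\circ\Pi=h_b$, then every $f$ satisfies
$$\mathrm{dist}(f,h_b)\ge\tfrac12\,\mathrm{dist}(f,f\circ\Pi).\tag{7}$$
Write $\rho(d)=\mathrm{dist}(g^d,g)$.

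**Proof of Lemma 10:** Fix a signed symmetric function $h_b$, and let $y=x\oplus b$. Then $\Lambda_w=n/2+\sum_iw_i'(y_i-1/2)$ with $w_i'=\pm w_i$. Pair the heavy coordinates with distinct non-heavy ones, and let $\Pi$ exchange the bits of $y$ within every pair. This preserves $h_b$ and changes $\Lambda_w$ by
$$D=\sum_{\text{pairs }(i,j)}(w_i'-w_j')(y_j-y_i).$$
Each coefficient has absolute value $2$ or $4$, so $\mathrm E|D|=O(|t|)$. Conditioning on the $2t^2$ paired coordinates and applying (2) gives
$$\mathrm{dist}(f_w,f_w\circ\Pi)\ge\mathrm E[\rho(D)]-O(|t|/\sqrt n).$$

At least half of the coefficients share an absolute value $\gamma\in\{2,4\}$. Their contribution to $D$ is $\gamma$ times a centered binomial with at least $t^2$ trials. Since $\gamma$ divides $t$, the first inequality of (1), applied to that binomial, gives $d_{\rm TV}(D,D+t)\le1/2$. We can therefore couple two copies $D,D'$ so that $D'=D+t$ with probability at least $1/2$.

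By (1) and the triangle inequality, $\rho(t)\le\rho(d)+\rho(d+t)+|d|/\sqrt n$ for every integer $d$. Hence $\rho(t)/2\le2\,\mathrm E[\rho(D)]+O(|t|/\sqrt n)$. By (7),
$$\mathrm{dist}(f_w,h_b)\ge\rho(t)/8-O(|t|/\sqrt n)>\tfrac54\epsilon-O(c\epsilon)>\epsilon.\qquad■$$

**Proof of Lemma 11:** Replacing the heavy coefficient by $-1$ gives the linear form $|x\oplus a|$ for some $a$. Thus $\Lambda_w(x)=|x\oplus a|\pm2$, with the sign determined by the heavy coordinate. By (2), $f_w$ is within distance $\rho(4)/2+O(1/\sqrt n)\le5\epsilon+O(c\epsilon)$ of $f'(x)=g(|x\oplus a|+2)$.

Let $h\in\mathcal G$. If $b\in\{a,\bar a\}$, then $\mathrm{dist}(f',h_b)>30\epsilon$, because $\mathcal G$ is closed under reflection. Otherwise choose $i,j$ with $b_i=a_i$ and $b_j\ne a_j$, and let $\Pi$ exchange bits $i$ and $j$ of $x\oplus b$. With probability $1/2$, this flips two equal bits of $x\oplus a$ and changes its weight by $2$. By (2) and (7),
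$$\mathrm{dist}(f',h_b)\ge\rho(2)/4-O(1/\sqrt n)\ge7.5\epsilon-O(c\epsilon),$$
where $\rho(2)>30\epsilon$ because $g\in\mathcal G$. In both cases $\mathrm{dist}(f_w,h_b)\ge2.5\epsilon-O(c\epsilon)>\epsilon$. ■

### 5.3 Proof of Corollary 3

For part 1, the family $\mathcal G$ consists of the profiles that change value at most $d$ times on $\{0,\dots,n\}$. So $\log|\mathcal G|=O(d\log n)$. Each member satisfies $\mathrm{dist}(g^t,g)\le(d+2)|t|/\sqrt n$, whence $\ell_\delta(\mathcal G)\ge\delta\sqrt n/(d+2)$. Theorem 1 gives the upper bound.

For the lower bound we may assume that $d$ exceeds a large constant. Put $t=4\lceil2\sqrt n/d\rceil$. Let $g(s)=\lfloor s/t\rfloor\bmod2$ for $|s-n/2|\le2\sqrt n$, continued without further changes to $\{0,\dots,n\}$. Then $g\in\mathcal G$, and $\mathrm{dist}(g^t,g)>3/4$ by Chebyshev's inequality. Theorem 2 with $\epsilon=1/40$ gives $\Omega(d^2/\log n)$ queries.

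For part 2, the upper bound $O(n/\epsilon)$ always holds. If $m\ne4$, then $\mathrm{dist}(g^4,g)=2/m-o(1)$, so the shift length is at most $4$. If $m=4$, the family consists of the indicators of $s\equiv0$ and $s\equiv n\pmod4$, and shifts by multiples of $4$ up to $\sqrt n$ change them by $o(1)$. When $n\equiv2\pmod4$, a shift by $2$ exchanges the two profiles up to $o(1)$, so the shift length is $\sqrt n$. Otherwise $g^2$ has distance $1/2-o(1)$ from both, so the shift length is $2$. Theorems 1 and 2 finish the proof. ■
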